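# Identification of Latent Processes and Observed Causal Graphs from One or Two Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

In systems such as the climate, hidden drivers act on observed variables that also cause one another. Fu et al. identify the drivers from three consecutive measurements and two injective operators. They then identify the DAG on the $d$ observed variables from a variability condition of dimension $2d$. We show that a single measurement identifies the latent state, with no injective operator and no restriction on its dynamics, if the scores of some observed coordinates have low rank and are widely spread. With two measurements, a weaker condition on an arbitrarily small patch gives identification against nonparametric alternatives. Both thresholds on the spread are exact. For the observed DAG, we replace the $2d$-dimensional condition by a local one: within a Markov equivalence class, it suffices that the noise on each clique $S$ of at least two nodes varies in $|S|+2$ dimensions. This threshold is also exact.

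## 1 Introduction

Latent variables cannot be recovered from noisy observations without structural assumptions. The standard nonparametric tool is the spectral argument of Hu & Schennach (2008), which uses three conditionally independent measurements and injective operators. Zheng et al. (2025) apply it to three blocks of one observation. Other results restrict the measurements to be linear (Anderson & Rubin, 1956; Hu, 2025), translations of the latent state (Gassiat et al., 2020), or independent exponential-family views (Sahani, 2026).

Fu et al. study a hidden process whose observations are related by an unknown nonlinear DAG. Their *latent theorem* (their Theorem 3.2) recovers the latent state from three time steps. Their *DAG theorem* (their Theorem 3.8) recovers the observed graph by nonlinear ICA, assuming that $2d$ functions are linearly independent. This leaves two questions. *(i)* Can the many coordinates of one observation replace repeated measurements and injectivity? *(ii)* Must the variability grow with $d$? Our contributions are as follows.

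1. We identify the latent state from one measurement without injective operators, and from two measurements with one injective operator (Theorem 3.2). The observed graph is unknown, and the latent process need not be Markov or stationary.
2. We identify the observed DAG under a local variability condition (Theorem 3.7). Within a Markov equivalence class of triangle-free graphs, four dimensions suffice for every $d$.
3. We show that none of the three thresholds can be lowered (Propositions 3.3 and 3.8).

**Scope.** The first result does not contain the latent theorem of Fu et al. It exchanges their hypotheses for a rank condition on a subset of coordinates. The second result strictly weakens the hypothesis of their DAG theorem, once an assumption used in their proof is made explicit. Without such an assumption their statement is false (Appendix B).

## 2 Problem Setup

**Notation.** Let $[d]=\{1,\dots,d\}$. We compare two models and mark the second with hats. The time index is omitted when it is fixed.

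**Definition 2.1 (Data Generating Process).** *The latent process $(z_t)$ has an arbitrary law. The observation $x_t\in\mathbb R^d$ satisfies*

$$x_{t,i}=g_i\big(\mathbf{pa}_O(x_{t,i}),\mathbf{pa}_L(x_{t,i}),s_{t,i}\big),\qquad s_{t,i}=g_{s_i}(z_t,\epsilon_{t,i}).$$

*The observed parents $\mathbf{pa}_O$ form a DAG $G$ on $[d]$, and the latent parents $\mathbf{pa}_L$ are coordinates of $z_t$. The $\epsilon_{t,i}$ are independent of each other and of the latent process.*

**Assumption 2.2 (Regularity).** *In both models, the following hold.*

- *The state $z_t$ lies in a Borel subset $\mathcal Z$ of a Euclidean space, and its law $\mu$ has full support in $\mathcal Z$.*
- *The density $p=p(x\mid z)$ is positive and $C^2$ in $x$, and $p$ and $\nabla_xp$ are jointly continuous.*
- *The functions $p$, $\|\nabla_xp\|^2/p$ and $\|\nabla_x^2p\|$ are bounded on $E\times\mathcal Z$ for every compact $E$.*

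**Definition 2.3 (Monoblock Equivalence).** *Two models are monoblock equivalent at time $t$ if there is a Borel bijection $h$, between latent sets of full measure, such that $(h(z_t),x_t)$ and $(\hat z_t,\hat x_t)$ have the same law.*

**Explanation.** This is the precise meaning of $\hat z_t=h(z_t)$ when $z_t$ is not a function of the observations. The two latent dimensions are not assumed equal.

## 3 Main Results

### 3.1 Phase I: Identifying Latent Variables from One or Two Measurements

**Definition 3.1 (Probe, Spread and Overlap).** *A probe is a set $O\subseteq[d]$. Its score and score space are*

$$\xi(x,z)=\big(\partial_{x_i}\log p(x\mid z)\big)_{i\in O},\qquad W(x)=\operatorname{span}\{\xi(x,z)-\xi(x,z'):z,z'\in\mathcal Z\}.$$

*The **spread** $\delta(x)$ is the least number of nonzero entries of a nonzero vector in $W(x)$.*

*Join $i$ and $j$ if $\partial_i\partial_j\log p(x\mid z)$ is not identically zero in at least one of the two models. Let $N[j]$ consist of $j$ and its neighbours. The **overlap** is $D=\max_{j\in[d]}|N[j]\cap O|$.*

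A *patch* is a set obtained by fixing the coordinates outside $O$ and letting $x_O$ range over an open box. It carries Lebesgue measure in $x_O$. The probe *separates states* on a set $B$ if the map $z\mapsto\xi(\cdot,z)|_B$ is injective. The operator $L_{x_{t+1}|z_t}$ is *injective* if every integrable $\varphi(z_t)$ with $\mathbb E[\varphi(z_t)\mid x_{t+1}]=0$ vanishes almost surely.

**Theorem 3.2 (Monoblock Identifiability).** *Two models satisfying Definition 2.1 and Assumption 2.2 are monoblock equivalent at time $t$ if, for some probe $O$, either of the following holds.*

*a) **(One measurement.)** The laws of $x_t$ agree, and:*

- *(i) the probe separates states on $\mathbb R^d$ in both models;*
- *(ii) for almost every $x$, $\ \dim\hat W(x)\le\dim W(x)=m\ $ and $\ \delta(x)>(m+1)D$.*

*b) **(Two measurements.)** The laws of $(x_t,x_{t+1})$ agree, and:*

- *(i) in the first model, there is a patch on which the probe separates states and $\delta(x)>D$ almost everywhere;*
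- *(ii) in the second model, $L_{\hat x_{t+1}|\hat z_t}$ is injective and distinct states have distinct densities $\hat p(\cdot\mid\hat z)$.*

*If both latent spaces are compact, $h$ can be taken to be a homeomorphism.*

**Proof sketch.** The proof is in Appendix A.1. The data force $\hat W(x)\subseteq W(x)$. Changing one coordinate of $x$ changes at most $D$ entries of a score, while a nonzero vector of $W(x)$ has more than $D$ nonzero entries. A linear relation among scores at one point therefore persists as the coordinates are changed one at a time. This puts both models in a common exponential family along the probe, and Laplace inversion finishes the proof.

**Discussion of assumptions.** Neither graph has to be known. If both moral graphs have degree at most $\Delta$, then $D\le2\Delta+1$.

The spread condition is a real restriction, since it forces finitely many sufficient statistics along the probe. These statistics are unknown, and mechanisms that do not involve the probe are unrestricted.

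In case b), the restriction concerns only one small patch and only one of the two models. The second model needs no rank bound. Either model may be the true one, so a fitted model satisfying b)(i) is certified against every truth that satisfies b)(ii) and respects the overlap bound.

**Proposition 3.3 (Exact Thresholds).** *For all $m,D\ge1$, case a) fails with $\delta=(m+1)D$, and case b) fails with $\dim W=m$ and $\delta=D$.*

**Corollary 3.4 (Latent Process).** *If Theorem 3.2 applies at $t=1,\dots,n$ and the laws of $x_{1:n}$ agree, then $(h_t(z_t))_{t\le n}$ and $(\hat z_t)_{t\le n}$ have the same law.*

These are proved in Appendices A.2 and A.3. Case a) also allows time-lagged observed edges and feedback into the latent process (Appendix B).

### 3.2 Phase II: Identifying the Observed DAG from Local Variability

We now suppose that the latent states have been matched, so that $p(x\mid z)=\hat p(x\mid z)$ for all $z$ in some set $\mathcal Z$. In this section $\mathcal Z$ is arbitrary and may be finite.

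**Assumption 3.5 (Latent Effects Enter through the Noise).** *In both models, $x_i=g_i(x_{\mathrm{pa}(i)},s_i)$, where $g_i$ is $C^3$, $\partial g_i/\partial s_i>0$, and $g_i(x_{\mathrm{pa}(i)},\cdot)$ maps $\mathbb R$ onto $\mathbb R$. The edge $j\to i$ is present exactly when $\partial g_i/\partial x_j\not\equiv0$. Given $z$, the $s_i$ are independent, with positive $C^2$ densities $p_i(\cdot\mid z)$.*

**Definition 3.6 (Order of Variability).** *Fix $z_0\in\mathcal Z$, and let $\ell_k(r;z)=\partial_r\log\big[p_k(r\mid z)/p_k(r\mid z_0)\big]$. For $S\subseteq[d]$ and $s\in\mathbb R^d$, define*

$$\operatorname{ord}(S)=\dim\operatorname{span}\big\{(\ell_k(\cdot\,;z))_{k\in S}:z\in\mathcal Z\big\},$$

$$\operatorname{ord}_s(S)=\dim\operatorname{span}\big\{(\ell_k(s_k;z),\ell_k'(s_k;z))_{k\in S}:z\in\mathcal Z\big\}.$$

*A **test set** consists of a node together with a nonempty subset of its children in $G$.*

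**Theorem 3.7 (Identifiability of the Observed DAG).** *Suppose Assumption 3.5 holds, together with one of the following.*

- *(V1) For every test set $S$, $\ \operatorname{ord}_s(S)\ge|S|+2$ for a dense set of $s$.*
- *(V2) For every edge $j\to i$ of $G$, $\ \partial g_i/\partial x_j$ is nowhere zero, and for every test set $S$, $\ \operatorname{ord}(S)\ge|S|+2$.*

*Then $\hat G=G$, and $\hat s_i=h_i(s_i)$ for diffeomorphisms $h_i$. If $\hat G$ is Markov equivalent to $G$, only test sets that are cliques need to be checked.*

**Proof sketch.** The proof is in Appendix A.4. After cancelling the mechanisms that the models share, we find a node $a$ whose noise $\hat s_a$ is independent of some of its true children. This gives a functional equation on one test set $S$. Its solution space has dimension at most $|S|+1$.

**Discussion of assumptions.** The generation variability of Fu et al., read as in their Eq. (47), gives $\operatorname{ord}_s([d])=2d$. Hence $\operatorname{ord}_s(S)=2|S|\ge|S|+2$, and (V1) holds.

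Markov equivalence is automatic when both models are faithful, as in their setting. If the largest clique has $\omega$ nodes, then $\omega+3$ suitably varied latent states suffice for every $d$.

Condition (V2) has no pointwise rank requirement. With nowhere vanishing edge derivatives, identification can fail only if the noise on some test set $S$ lies in an exponential family with at most $|S|+1$ parameters.

**Proposition 3.8 (Exact Threshold).** *For every DAG $G$, there is a faithful model with nowhere vanishing edge derivatives and $\operatorname{ord}(S)=\operatorname{ord}_s(S)=|S|+1$ for all nonempty $S$ and all $s$, whose conditional laws are reproduced by every DAG Markov equivalent to $G$.*

The proof is in Appendix A.5.

## 4 Examples

**A few regular sensors.** Let $O$ consist of childless nodes with

$$x_i=\rho_i\big(f_i(x_{\mathrm{pa}(i)})+a_i^\top\theta(z)+\epsilon_i\big).$$

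Here $\epsilon_i$ is standard Gaussian, $f_i$ is smooth, and $\rho_i$ is a smooth diffeomorphism. Suppose that $\theta$ is injective, its range affinely spans $\mathbb R^m$, and any $m$ of the $a_i$ are linearly independent.

The score differences have entries $(\rho_i^{-1})'(x_i)\,a_i^\top(\theta(z)-\theta(z'))$, so $\delta=|O|-m+1$. The spread conditions thus require $m+D$ sensors with two measurements, and $m+(m+1)D$ sensors with one. For $D=1$ these numbers are $m+1$ and $2m+1$. All other mechanisms may depend on $z$ in any way allowed by Assumption 2.2.

**Both phases from one measurement.** Let $G$ be triangle-free, with analytic mechanisms satisfying Assumption 3.5. Let $z$ range over a small closed ball about $0$ in $\mathbb R^4$, and let

$$p_i(s\mid z)\propto\exp\big\{(a_i^\top z)s-(1+b_i^\top z)s^2/2\big\}.$$

For generic $(a_i,b_i)$, every edge has $\operatorname{ord}_s=4$.

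Take $O=[d]$. Then $W(x)$ is the range of $(\partial s/\partial x)^\top M(x)$, where $M(x)$ has rows $(a_i-s_i(x)b_i)^\top$. Generically, all $4\times4$ minors of this product are nonzero at the point where $s=0$. By analyticity they are nonzero almost everywhere, so $\delta=d-3$.

Suppose the moral degrees are at most $\Delta$ and $d\ge10\Delta+9$. Then the law of one observation identifies $z_t$ and $G$ among Markov equivalent models that satisfy Assumption 3.5, separate states, and have score rank at most four. The generation variability of Fu et al. fails here, because the noise varies in only four dimensions.

## 5 Conclusion

Redundancy across observed coordinates can replace repeated measurements, even when those coordinates are causally related through an unknown graph. The variability needed to orient that graph is governed by its cliques and does not depend on its size. These results concern population laws. Estimation rates remain open, as does the orientation of edges whose mechanisms vary freely with the latent state, which needs some further principle.

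## A Theorem Proofs

### A.1 Proof of Theorem 3.2

Let $K(A\mid z)=P(x_{t+1}\in A\mid z_t=z)$, and set

$$q(x,A)=\int p(x\mid z)K(A\mid z)\,\mu(dz).$$

In case a), put $B=\mathbb R^d$ and use only $A=\mathbb R^d$. In case b), let $B$ be the patch and let $A$ be any Borel set.

Assumption 2.2 permits two differentiations under the integral. Since $x_t$ and $x_{t+1}$ are independent given $z_t$, the function $q$ is determined by the observed law. By continuity, $q=\hat q$ at every $x$. Write $p(x)=q(x,\mathbb R^d)$.

**Step 1: $\hat W(x)\subseteq W(x)$ for almost every $x\in B$.**

*Case a).* Fix $x$ satisfying (ii). Let $\Gamma$ be the covariance of $\xi(x,z)$ under the posterior $p(x\mid z)\mu(dz)/p(x)$. The posterior has full support and $\xi$ is continuous. Hence $c^\top\Gamma c=0$ exactly when $c\perp W(x)$, so $\Gamma$ has range $W(x)$. Likewise, $\hat\Gamma$ has range $\hat W(x)$.

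For $i,j\in O$ with $j\notin N[i]$, both models satisfy $\partial_i\partial_jp(x\mid z)=p(x\mid z)\,\xi_i\xi_j$. Integrating over $z$ gives

$$\Gamma_{ij}=\partial_i\partial_j\log p(x)=\hat\Gamma_{ij}.\tag{1}$$

Deleting fewer than $\delta(x)$ coordinates is injective on $W(x)$. Among the remaining coordinates there are therefore $m$ onto which $W(x)$ projects bijectively. Given $k,l\in O$, choose such $m$-element sets

$$I\subseteq O\setminus N[l],\qquad J\subseteq O\setminus\bigcup_{i\in I\cup\{k\}}N[i].$$

This is possible because at most $(m+1)D$ coordinates are deleted.

Write $\Gamma=V\Sigma V^\top$, where the columns of $V$ form a basis of $W(x)$ and $\Sigma$ is positive definite. Then $\Gamma_{IJ}=V_I\Sigma V_J^\top$ is invertible. By (1), $\Gamma$ and $\hat\Gamma$ agree on $I\times J$, on $I\times\{l\}$ and on $\{k\}\times J$. Both have rank at most $m$, so

$$\hat\Gamma_{kl}=\Gamma_{kJ}\Gamma_{IJ}^{-1}\Gamma_{Il}=\Gamma_{kl}.$$

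Thus $\hat\Gamma=\Gamma$ and $\hat W(x)=W(x)$.

*Case b).* Fix $x$ and $c\perp W(x)$. There is a number $\gamma$ with $c^\top\nabla_Op(x\mid z)=\gamma\,p(x\mid z)$ for every $z$. The same relation holds for $q(x,A)=\hat q(x,A)$. Therefore, for every $A$,

$$\int\big[c^\top\nabla_O\hat p(x\mid\hat z)-\gamma\,\hat p(x\mid\hat z)\big]\hat K(A\mid\hat z)\,\hat\mu(d\hat z)=0.$$

The bracket is bounded and continuous in $\hat z$, so injectivity makes it identically zero. Hence $c\perp\hat W(x)$.

**Step 2: zeros propagate.** Let $\Omega\subseteq B$ be a Borel set of full measure on which $\hat W\subseteq W$ and $\delta>D$. Call $x\in\Omega$ *good* if, for almost every $y\in B$, all the points

$$x^{(j)}=(y_1,\dots,y_j,x_{j+1},\dots,x_d),\qquad 0\le j\le d,$$

lie in $\Omega$. By Fubini's theorem, almost every $x$ is good.

Let $\mathcal V$ be the vector space of continuous maps $v:B\to\mathbb R^O$ such that $v(x)\in W(x)$ on $\Omega$ and each $v_i$ depends only on $x_{N[i]}$. We claim that a map $v\in\mathcal V$ vanishing at a good point $x$ vanishes on $B$.

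Take $y$ as above. If $v(x^{(j-1)})=0$, then $v(x^{(j)})$ is supported on $N[j]\cap O$. It lies in $W(x^{(j)})$ and has at most $D$ nonzero entries, so it is zero. By induction $v(y)=0$. This holds for almost every $y$, and continuity proves the claim.

**Step 3: a common exponential form.** Fix $z_0\in\mathcal Z$. Each map $\xi(\cdot,z)-\xi(\cdot,z_0)$ belongs to $\mathcal V$.

So does each map $\hat\xi(\cdot,\hat z)-\xi(\cdot,z_0)$. Indeed, $\nabla_O\log p(x)$ is the posterior mean of the score in both models. Hence $\hat\xi(x,\hat z)-\nabla_O\log p(x)\in\hat W(x)$ and $\xi(x,z_0)-\nabla_O\log p(x)\in W(x)$.

Fix a good point $x^\circ$ and put $m=\dim W(x^\circ)$. Choose $z_1,\dots,z_m$ so that, for $T_k=\log[p(\cdot\mid z_k)/p(\cdot\mid z_0)]$, the vectors $\nabla_OT_k(x^\circ)$ form a basis of $W(x^\circ)$. Expand the score differences in this basis at $x^\circ$ and apply Step 2. This gives continuous maps $\lambda,\hat\lambda$ into $\mathbb R^m$ such that, on $B$,

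$$\xi(\cdot,z)=\xi(\cdot,z_0)+\nabla_O\big(\lambda(z)^\top T\big),\qquad \hat\xi(\cdot,\hat z)=\xi(\cdot,z_0)+\nabla_O\big(\hat\lambda(\hat z)^\top T\big).$$

The probe separates states, so $\lambda$ is injective. If $x,x'\in B$ agree outside $O$, integration along the segment between them gives

$$\frac{p(x'\mid z)}{p(x\mid z)}=\frac{p(x'\mid z_0)}{p(x\mid z_0)}\,e^{\lambda(z)^\top(T(x')-T(x))}.\tag{2}$$

The same formula holds for $\hat p(\cdot\mid\hat z)$, with $\hat\lambda(\hat z)$ in the exponent and the same prefactor.

**Step 4: Laplace inversion.** Let $x$ be good. By Step 2, the vectors $\nabla_OT_k(x)$ are linearly independent. Hence $T(x')-T(x)$ covers a neighbourhood of $0$ as $x'_O$ varies.

Insert (2) into $q(x',A)=\hat q(x',A)$. A finite measure is determined by its Laplace transform when that transform is finite near $0$. Thus, for every Borel $\varphi\ge0$,

$$\int\varphi(\lambda(z))\,p(x\mid z)K(A\mid z)\,\mu(dz)=\int\varphi(\hat\lambda(\hat z))\,\hat p(x\mid\hat z)\hat K(A\mid\hat z)\,\hat\mu(d\hat z).\tag{3}$$

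In particular, the laws of $\lambda(z_t)$ and $\hat\lambda(\hat z_t)$ have the same null sets. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. So $\zeta=\lambda^{-1}\circ\hat\lambda$ is Borel and is defined $\hat\mu$-almost everywhere.

**Step 5: conclusion.** We show that $(\zeta(\hat z_t),\hat x_t)$ has the law of $(z_t,x_t)$. In case a), this follows by integrating (3) over $x$ in an arbitrary Borel set.

In case b), put $w(\hat z)=\hat p(x^\circ\mid\hat z)/p(x^\circ\mid\zeta(\hat z))$. For Borel $\psi\ge0$, apply (3) at $x^\circ$ with $\varphi(\lambda(z))=\psi(z)/p(x^\circ\mid z)$. This gives

$$\int\psi(z)K(A\mid z)\,\mu(dz)=\int\psi(\zeta(\hat z))\,w(\hat z)\hat K(A\mid\hat z)\,\hat\mu(d\hat z).$$

We use this identity three times.

- Take $\psi=1$. Then $w$ is integrable. The laws of $x_{t+1}$ agree, so injectivity gives $w=1$ almost everywhere.
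- Take $A=\mathbb R^d$. Then $\zeta$ maps $\hat\mu$ to $\mu$.
- Take $\psi(z)=P(x_t\in E\mid z)$. The left side is $P(x_t\in E,\,x_{t+1}\in A)$, which is the same in both models. Injectivity gives $P(x_t\in E\mid\zeta(\hat z))=P(\hat x_t\in E\mid\hat z)$ almost everywhere.

This proves the equality of laws. In both cases, it follows that $\hat p(\cdot\mid\hat z)=p(\cdot\mid\zeta(\hat z))$ on a set of full measure. Distinct hatted states have distinct densities, so $\zeta$ is injective there. Take $h=\zeta^{-1}$.

Finally, suppose both latent spaces are compact. Then $\lambda(\mathcal Z)=\hat\lambda(\hat{\mathcal Z})$, because these sets are the supports of equivalent measures. So $\zeta$ is everywhere defined, continuous and onto. The identity of densities extends to every $\hat z$ by continuity, which makes $\zeta$ injective and hence a homeomorphism. ∎

### A.2 Proof of Proposition 3.3

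Split the coordinates into blocks of size $D$, and let the columns of $P$ be the normalized block indicators. Put $x=Py+(I-PP^\top)e$, where $e$ is an independent standard Gaussian vector. Let $y\mid z\sim N(\Lambda z,\Psi)$, with $\Psi$ diagonal and with entries different from $1$.

The conditional precision of $x$ is block diagonal with full blocks. So the model is a linear SEM on disjoint complete DAGs. For $O=[d]$, the overlap is $D$ and $W=\operatorname{range}(P\Psi^{-1}\Lambda)$.

*Case a).* Use $2m$ blocks. Choose $Q\in SO(m)$ with all minors nonzero. Such a $Q$ exists because each minor is analytic on the connected manifold $SO(m)$ and is nonzero at some signed permutation matrix. Take $z,\hat z\sim N(0,I_m)$ and

$$\Lambda=\begin{pmatrix}\sqrt2\,I\\Q\end{pmatrix},\quad\Psi=\begin{pmatrix}2I&0\\0&3I\end{pmatrix},\qquad\hat\Lambda=\begin{pmatrix}I\\\sqrt2\,Q\end{pmatrix},\quad\hat\Psi=\begin{pmatrix}3I&0\\0&2I\end{pmatrix}.$$

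Then $\Lambda\Lambda^\top+\Psi=\hat\Lambda\hat\Lambda^\top+\hat\Psi$, so the laws of $x$ agree. Any $m$ rows of $\Lambda$ are independent, so $\delta=(m+1)D$. Both models have score rank $m$ and separate states.

*Case b).* Use $m$ blocks, with $\Lambda=\hat\Lambda=I$, $\Psi=3I$ and $\hat\Psi=2I$. Let $z_t$ and $\hat z_t$ be centred stationary Gaussian AR(1) processes with variances $2I$ and $3I$, each with lag-one covariance $I$. The laws of $(x_t,x_{t+1})$ agree and $\delta=D$. The operator in b)(ii) is injective because Gaussian convolution is injective.

In both cases $\Psi\ne\hat\Psi$. The conditional covariances therefore differ, and the models are not monoblock equivalent. ∎

### A.3 Proof of Corollary 3.4

Relabel the hatted states by $h_t^{-1}$, so that the models share their conditional densities. Let $\nu$ and $\hat\nu$ be the two laws of the latent path. Apply (2) at $x_t^\circ$ to each factor of the joint density $\int\prod_tp(x_t\mid z_t)\,\nu(dz_{1:n})$. As in Step 4, the measures $\prod_tp(x_t^\circ\mid z_t)\,\nu$ and $\prod_tp(x_t^\circ\mid z_t)\,\hat\nu$ have the same image under $(\lambda_t)_{t\le n}$. This map is injective and the weight is positive, so $\nu=\hat\nu$. ∎

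### A.4 Proof of Theorem 3.7

Regard $s_i$ as a function of $x$. The conditional density of $x_i$ given its parents and $z$ is

$$\kappa_i(x\mid z)=p_i(s_i(x)\mid z)\,\partial s_i/\partial x_i.$$

**Step 1: cancel the shared mechanisms.** Call $i$ *matched* if $\kappa_i=\hat\kappa_i$. For such a node, integrating in $x_i$ at $z_0$ gives $F_i(s_i)=\hat F_i(\hat s_i)$, where $F_i,\hat F_i$ are the noise distribution functions. Hence $\hat s_i=h_i(s_i)$ for a diffeomorphism $h_i$, and the two parent sets agree.

Suppose, for a contradiction, that the set $U$ of unmatched nodes is nonempty. Cancelling the matched factors gives

$$\prod_{i\in U}\kappa_i=\prod_{i\in U}\hat\kappa_i.\tag{4}$$

**Step 2: localize.** We find $C\subseteq U$ and $a\in C$ such that

$$\Big(\prod_{i\in C}\kappa_i\Big)\Big/\hat\kappa_a\quad\text{does not depend on }x_a.\tag{5}$$

In general, take $C=U$ and let $a$ be a sink of $\hat G[U]$.

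If the graphs are Markov equivalent, we can take $C$ to be a clique. The induced graphs $G[U]$ and $\hat G[U]$ have the same skeleton and v-structures. Their essential graph directs exactly those edges on which all equivalent DAGs agree, and it is a chain graph (Andersson et al., 1997, Theorem 4.1). Let $H$ be a chain component with no incoming arrow. Then $H$ is ancestral in both $G[U]$ and $\hat G[U]$, and it contains no v-structure.

Let $C$ be maximal among the nonempty cliques that are ancestral in $G[H]$. We claim that $C$ is a maximal clique of $H$. Otherwise, let $b\in H\setminus C$ be the first node, in a topological order of $G$, that is adjacent to all of $C$. It is a child of every node of $C$. Any other parent of $b$ in $H$ would also be adjacent to all of $C$, since there are no v-structures, and this contradicts the choice of $b$. So $C\cup\{b\}$ is a larger ancestral clique, which is impossible.

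Let $a$ be the last node of $C$ in $\hat G$. Its $\hat G$-parents in $U$ lie in $H$, are pairwise adjacent, and include $C\setminus\{a\}$. By maximality they equal $C\setminus\{a\}$.

For fixed values outside $U$, (4) is a probability density on $\mathbb R^U$. Its marginal on $C$ is $\prod_{i\in C}\kappa_i$, and its conditional density of $x_a$ given $x_{C\setminus\{a\}}$ is $\hat\kappa_a$. This proves (5).

In either case, $a$ has a $G$-child in $C$. Otherwise $\kappa_a/\hat\kappa_a$ would not depend on $x_a$. Both are densities in $x_a$, so $a$ would be matched.

**Step 3: a functional equation.** Put $u=\hat s_a$ and

$$v_k=\frac{\partial s_k/\partial x_a}{\partial u/\partial x_a},\qquad k\in C.$$

These functions are $C^2$. We have $v_a>0$, and $v_k\equiv0$ unless $k$ is $a$ or a child of $a$. Take logarithms in (5), subtract the value at $z_0$, and differentiate in $x_a$. With $\phi=\hat\ell_a$, this gives

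$$\sum_{k\in C}v_k\,\ell_k(s_k;z)=\phi(u;z).\tag{6}$$

For fixed values outside $C$, the map $x_C\mapsto s_C$ is a $C^3$ diffeomorphism of $\mathbb R^C$. From now on $\partial_k$ means $\partial/\partial s_k$ in these coordinates. The chain rule gives

$$\sum_{k\in C}v_k\,\partial_ku=1.\tag{7}$$

Wherever the support $S$ of $v$ is locally constant, differentiating (6) yields

$$v_k\,\ell_k'(s_k)=\phi'(u)\,\partial_ku-\sum_{l\in S}(\partial_kv_l)\,\ell_l(s_l),\qquad k\in S.\tag{8}$$

**Step 4: conclusion under (V1).** Choose $x\in\mathbb R^d$ at which the support $S$ of $v$ is largest. Then $S\subseteq C$ is a test set, and the support is constant near $x$. By (8), the vector $(\ell_k,\ell'_k)_{k\in S}$ is the image of

$$Y=\big((\ell_l(s_l))_{l\in S},\ \phi'(u)\big)\in\mathbb R^{|S|+1}$$

under a linear map that does not depend on $z$. So $\operatorname{ord}_s(S)\le|S|+1$ on a nonempty open set. This contradicts (V1).

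**Step 5: conclusion under (V2).** Fix the values outside $C$. Now $S$ consists of $a$ and all its children in $C$, and $v_k$ is nowhere zero for $k\in S$. Let $\mathcal E$ be the vector space of $C^1$ tuples $((\ell_k)_{k\in S},\phi)$ satisfying (6). It suffices to prove $\dim\mathcal E\le|S|+1$.

*(i) The function $u$ is not constant on any hyperplane $\{s_j=c\}$ with $j\in S$.*

Work under the density $\prod_{i\in C}\kappa_i(\cdot\mid z_0)$. The $s_k$ are independent, and by (5), $u$ is independent of $x_{C\setminus\{a\}}$.

Suppose $u=c'$ on the hyperplane. The level set $\{u=c'\}$ is a graph over $x_{C\setminus\{a\}}$, hence a connected hypersurface. The hyperplane is open and closed in it, so the two coincide. Thus $\{s_j<c\}$ equals $\{u<c'\}$ or $\{u>c'\}$, and this event is independent of $x_{C\setminus\{a\}}$.

Take $k=j$ if $j\ne a$. If $j=a$, let $k$ be the first child of $a$ in $C$, so that no other parent of $k$ depends on $s_a$. In both cases $k\neq a$, and $x_k$ is strictly monotone in $s_j$, in a direction that does not depend on the other noises. Hence $\mathbb E[\arctan x_k\mid s_j]$ is strictly monotone. This contradicts the independence just obtained.

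*(ii) There is a point $s^\circ$ at which $\partial_ju\ne0$ and $\partial_iu\ne0$, for some $j\in S$ and $i\in C\setminus\{j\}$.*

Otherwise, by (7), exactly one partial derivative of $u$ is nonzero at each point, and its index lies in $S$. By connectedness this index is the same everywhere. Then $u$ is a function of a single $s_j$, contrary to (i).

*(iii) If an element of $\mathcal E$ has $Y(s^\circ)=0$, then $Y=0$ near $s^\circ$.*

Near $s^\circ$, equation (8) with $k=j$ reads

$$\phi'(u)=\alpha\,\ell_j'(s_j)+\sum_{l\in S}\beta_l\,\ell_l(s_l),$$

with $C^1$ coefficients. The right side is $C^1$ in $s_i$, and $\partial_iu\ne0$. So $\phi'$ is $C^1$ near $u(s^\circ)$.

Differentiate in $s_i$, and use (8) to eliminate each $\ell_k'$. This expresses $\phi''(u)$ linearly in $Y$. Together with (8), we obtain $\partial_kY=M_kY$ for all $k\in C$, with continuous matrices $M_k$. Uniqueness for linear ODEs along rays from $s^\circ$ proves the claim.

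*(iv) Such an element is zero.*

For $k\in S$, let $I_k$ be the largest open interval containing $s_k^\circ$ on which $\ell_k=0$. For $k\in C\setminus S$, put $I_k=\mathbb R$. Suppose some $I_j$ has a finite endpoint $c$. When $s_k\in I_k$ for all $k\ne j$, equation (6) becomes

$$v_j\,\ell_j(s_j)=\phi(u).$$

In particular, $\phi(u)=0$ on the face $\{s_j=c,\ s_k\in I_k\text{ for }k\ne j\}$.

If $u$ were nonconstant on this face, its image would be a nondegenerate interval on which $\phi$ vanishes. Varying $s_j$ from a point that maps into the interior of that interval would give $\ell_j=0$ near $c$. This contradicts the maximality of $I_j$. So $u$ is constant on the face, and $\nabla u$ is parallel to the $j$-th axis on its closure.

If a second interval $I_{j'}$ had a finite endpoint, the closures of the two faces would meet at a point where $\nabla u=0$. This contradicts (7). So the face is a whole hyperplane, which contradicts (i). Hence every $I_k=\mathbb R$. All the $\ell_k$ vanish, and so does $\phi$, since $u$ is onto.

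Evaluation of $Y$ at $s^\circ$ is therefore injective on $\mathcal E$. So $\operatorname{ord}(S)\le\dim\mathcal E\le|S|+1$, contrary to (V2). ∎

### A.5 Proof of Proposition 3.8

Let $x=Mx+s$ be a faithful linear SEM on $G$. Take $z=(\eta,\tau)\in\mathbb R^d\times(0,\infty)$ and $s\mid z\sim N(\eta/\tau,I/\tau)$. With $z_0=(0,1)$, we have $\ell_k(r;z)=\eta_k-(\tau-1)r$. Both orders therefore equal $|S|+1$.

The conditional covariance of $x$ is $\Sigma/\tau$ for a fixed $\Sigma$. For any Markov equivalent $\hat G$, regression on the $\hat G$-parents gives a matrix $\hat M$ such that $(I-\hat M)\Sigma(I-\hat M)^\top$ is diagonal. By faithfulness, every edge of $\hat G$ has nonzero weight. The vector $\hat s=(I-\hat M)x$ then has independent coordinates given any $z$. ∎

## B Assumption Discussions

**Why Phase II needs an invariance assumption.** Let $x_1=s_1$ and $x_2=x_1+s_2$, where the $s_i\mid z\sim N(\mu_i(z),\sigma_i^2(z))$ are independent. The same conditional laws arise from the reversed model

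$$x_2=\hat s_2,\qquad x_1=\frac{\sigma_1^2(z)}{\sigma_1^2(z)+\sigma_2^2(z)}\,x_2+\hat s_1,$$

whose noises are also independent given $z$. Both models fit Definition 2.1, however richly $\mu_i$ and $\sigma_i$ vary. So generation variability alone does not identify the DAG.

The proof of Fu et al. excludes this example just after their Eq. (47), where the change of noise coordinates $\hat s=h_s(s)$ is taken not to depend on $z$. Theorem 3.7 covers that situation as well. Freeze both sets of mechanisms at one latent value, and let the noise laws vary. The frozen models have the form in Assumption 3.5 and have equal conditional laws. Hence $h_s$ acts coordinatewise, and the two graphs agree at every latent value.

**Time-lagged edges and feedback.** The proof of Theorem 3.2 a) uses only the conditional density of an observed vector given a latent one. Suppose the mechanisms also have observed parents in the previous $L$ steps, and $z_t$ may depend on past observations. Apply the theorem to $x=(x_{t-L},\dots,x_t)$ and $z=z_t$, with the probe at time $t$. The factor $p(x_{t-L:t-1}\mid z_t)$ contains no probe coordinate. So the spread and the overlap depend only on the mechanisms at time $t$.

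## C Extended Related Work

**Latent identification.** Completing a low-rank matrix from its minors, as in Step 1 of Appendix A.1, is the argument of Anderson & Rubin (1956). Their bound $2m+1$ corresponds to the linear case with $D=1$. Chandrasekaran et al. (2012) separate sparse and low-rank parts in Gaussian models. Li et al. (2026) express cross-Hessians through posterior covariances and use their ranks to learn latent structure, assuming scores that are affine in the latent variables.

The closest result to Theorem 3.2 is that of Sahani (2026), which also uses uniqueness of Laplace transforms. It assumes three known, conditionally independent views and exponential form in both models, and it needs less smoothness than we do. Theorem 3.2 allows an unknown graph and nonparametric mechanisms away from the probe. In case b) it places no such form on the second model. The idea that a low-dimensional sufficient statistic forces exponential form goes back to Darmois, Koopman and Pitman, and in factor analysis to Bartholomew (1984).

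**Causal discovery from changing noise.** The $2d$ condition comes from Hyvärinen et al. (2019). Monti et al. (2020) and Reizinger et al. (2023) use nonlinear ICA for causal discovery, and Jalaldoust et al. (2025) give tests for invariant bijective mechanisms. Montagna (2026), for Gaussian noise, and Montagna & Locatello (2026) identify the graph from two auxiliary environments under variability conditions at every node. Their results and Theorem 3.7 are not comparable. They use fewer environments, whereas (V2) counts dimensions only and allows some noises not to vary at all.

Equation (6) is a differentiated abelian relation in the sense of web geometry. The bound $n+1$ for $2n$ foliations in general position in dimension $n$ is classical, due to Bol and Chern (see Pereira & Pirio, 2011). Gyotoku (2026) applies the planar bound to independence-preserving maps. The additions here are the reduction to a single test set or clique, and the global bound in Step 5 of Appendix A.4, which assumes neither analyticity nor general position.
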